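\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\R}{\mathbb{R}}
\title[Backtracking GD and saddle points]{Backtracking gradient descent and saddle points of Morse functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong proved that Local Backtracking Gradient Descent, which needs local Lipschitz constants as an input, almost surely avoids the saddle points of a Morse function on a Riemannian manifold. He asked whether Armijo's original backtracking rule does the same. We extend his theorem to that rule, in all dimensions, with one additional alternative. We also show that this alternative cannot be removed.

{\bf Theorem.} Let $f$ be a $C^3$ Morse function. For all Armijo constants $\alpha$ and reduction factors $\beta$, and for a random initial learning rate and initial point, Backtracking GD (i) converges to a local minimum, (ii) diverges to infinity, or (iii) converges to a saddle point while the frequencies of its learning rates fail to converge. Explicit bounds on the Hessian at the saddle points exclude (iii).

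{\bf Theorem.} For every finite $\ell\geq2$ there is a $C^\ell$ Morse function on $\R^{22}$ with compact sublevels such that, for every choice of hyperparameters in a non-empty open set, Backtracking GD converges to a non-degenerate saddle point from a set of positive measure.
\end{abstract}

\maketitle

\subsection{Introduction}

A minimisation method is most useful when it needs no prior knowledge of the cost function and does not stop at saddle points. Gradient descent (GD) with a small constant learning rate avoids saddle points from almost every initial point \cite{LSJR,PP}, but choosing that rate requires a Lipschitz constant of the gradient. Backtracking GD \cite{Ar} needs no such constant. At each iteration it tries the learning rates $\delta_j=\beta^j\delta_0$, $j=0,1,\ldots$, and takes the first which lowers $f$ by at least $\alpha\delta_j\|\grad f\|^2$. The resulting dynamical system is discontinuous, so the stable manifold theorem does not apply.

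Truong and Nguyen conjectured that Backtracking GD avoids saddle points \cite[Conjecture 5.1]{TN}. The closest results concern other rules.

- Local Backtracking GD \cite{T1,T2} replaces Armijo's test by a comparison with a given local Lipschitz constant. By \cite[Theorem 0.1]{T2}, for a Morse function on a Riemannian manifold, random hyperparameters and a random initial point, it converges to a local minimum or diverges to infinity. Question 1 of \cite{T2} asks for the same conclusion for Backtracking GD.

- Mu\c{s}at and Boumal \cite{MB1} prove avoidance of strict saddle points, for $C^2$ functions and analytic retractions, when the learning rate may not increase while the gradient is small. In \cite{MB2} they treat learning rates prescribed in advance.

In these results the learning rates near a saddle point are eventually constant or do not depend on the iterates. The original rule has neither property. We call a run of Backtracking GD {\bf regular} if, for each $j$, the proportion of the first $n$ iterations which use $\delta_j$ has a limit as $n\to\infty$. A {\bf saddle point} will be a non-degenerate critical point whose Hessian has a negative eigenvalue. Retractions are specified in the next subsection; the exponential map of any smooth metric is allowed.

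\begin{theorem}\label{A}
Let $X$ be a Riemannian manifold of finite dimension, $f:X\to\R$ a $C^3$ Morse function, and $0<\alpha,\beta<1$. For almost every $\delta_0>0$ and almost every $x_0\in X$, the sequence $\{x_n\}$ of Riemannian Backtracking GD either

(i) converges to a local minimum, or

(ii) eventually leaves every compact subset of $X$, or

(iii) converges to a saddle point, is not regular, and uses at least three learning rates infinitely often.

\noindent Alternative (ii) is impossible if $f$ has compact sublevels. Alternative (iii) does not occur at a saddle point whose extreme Hessian eigenvalues satisfy
\begin{equation}\label{cond}
\delta_0(\lambda_{\min}+\lambda_{\max})<2\qquad\text{or}\qquad \beta\delta_0\lambda_{\max}<2(1-\alpha).
\end{equation}
Saddle points satisfying the first inequality are avoided even if $f$ is only $C^2$.
\end{theorem}

Thus, if each saddle point satisfies (\ref{cond}), the conclusion of \cite[Theorem 0.1]{T2} holds for the unmodified algorithm. In general it does not.

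\begin{theorem}\label{B}
There is a continuous function $\beta_0:(1/2,1)\to(0,1)$ with the following property. For all integers $\ell\geq2$ and $m\geq22$ there is a $C^\ell$ Morse function $f:\R^m\to\R$ with compact sublevels such that, for {\bf all} hyperparameters with
$$1/2<\alpha<1,\qquad 0<\beta<\beta_0(\alpha),\qquad \delta_0>0,$$
the initial points from which Backtracking GD converges to a saddle point of $f$ form a set of positive Lebesgue measure.
\end{theorem}

Hence Question 1 of \cite{T2} has a negative answer, and the conjecture of \cite{TN} fails, even for Morse functions and random hyperparameters. For one exceptional learning rate, a gradient step may collapse an open set onto a saddle point \cite[Remark 6]{MB1}. That phenomenon disappears when the learning rate is perturbed, whereas the one in Theorem \ref{B} persists.

The next two subsections contain the geometric background and the algorithm. We then prove Theorem \ref{A}, construct the function of Theorem \ref{B}, and end with open questions.

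{\bf Remarks.} Several ideas are borrowed. The passage from local to global avoidance through Fubini's theorem and Lusin's property $(N^{-1})$ follows \cite{T2,MB1}. Tracking the normalised squares of the components of the gradient goes back to Akaike \cite{Ak}. Lemma \ref{count} is in the spirit of results on piecewise isometries \cite{Bu} and generic piecewise contractions \cite{NPR}. The stability of the exponents of a regular linear system under exponentially small perturbations is classical. Theorem \ref{B} combines a cyclic competition of May--Leonard type \cite{ML} with Millionshchikov's method of small rotations \cite{Mi}. A related cancellation between prescribed matrices appears in \cite[Remark 2.7]{MB2}.

\subsection{Preliminaries on Riemannian geometry}

Manifolds are smooth and second countable. We fix a continuous function $r:X\to(0,\infty]$ and a smooth map $(x,v)\mapsto R_x(v)\in X$, defined for $v\in T_xX$ with $\|v\|<r(x)$, such that $R_x(0)=x$ and $DR_x(0)=Id$. We assume that either $R$ is the exponential map, or $X$ and $R$ are real analytic. (For large learning rates some condition on the retraction is needed, see \cite[Section 1.3]{MB1}.) On $\R^m$ we take $R_x(v)=x+v$ and $r=\infty$. Put $g_\delta(x)=R_x(-\delta\grad f(x))$ wherever this is defined.

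\begin{lemma}\label{lusin}
Let $f$ be $C^2$. For almost every $\delta>0$, the preimage by $g_\delta$ of every null set is a null set.
\end{lemma}

\begin{proof}
Fix $x$. We claim that the values of $\delta$ for which $M(\delta)=Dg_\delta(x)$ is singular are isolated. In the analytic case, $\det M(\delta)$ is analytic in $\delta$ in analytic charts, and $M(0)=Id$. This gives the claim.

For the exponential map, write $M$ in a parallel orthonormal frame along $\delta\mapsto g_\delta(x)$. It solves the Jacobi equation with $M(0)=Id$ and $M'(0)=-\Hess f(x)$, so $M^TM'$ is symmetric for all $\delta$. Therefore $M'(\delta)$ maps $K=\ker M(\delta)$ into the orthogonal complement of the image of $M(\delta)$. It does so injectively, because a non-zero Jacobi field cannot vanish together with its derivative. Hence $\det M(\delta+\epsilon)=\epsilon^{\dim K}(a+o(1))$ with $a\neq0$, and the claim follows.

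By Fubini's theorem, for almost every $\delta$ the map $g_\delta$ is a local diffeomorphism on an open set of full measure in its domain. This implies the lemma.
\end{proof}

\subsection{Backtracking GD on Riemannian manifolds}

{\bf Definition (Riemannian Backtracking GD \cite{T2}).} Given $0<\alpha,\beta<1$ and $\delta_0>0$, put $\delta_j=\beta^j\delta_0$. The {\bf index} $j(x)$ is the least $j\geq0$ such that $\delta_j\|\grad f(x)\|<r(x)/2$ and
$$f(g_{\delta_j}(x))-f(x)\leq-\alpha\delta_j\|\grad f(x)\|^2.$$
The orbit of $x_0$ is given by $j_n=j(x_n)$ and $x_{n+1}=g_{\delta_{j_n}}(x_n)$.

We use the following result \cite[Theorem 0.14]{T2}: if $f$ is Morse, every orbit converges to a critical point or eventually leaves every compact set, and only the former happens if $f$ has compact sublevels.

Near a saddle point we work in normal coordinates centred at it. Let $H$ be the Hessian there and $\lambda_1<\cdots<\lambda_d$ its distinct eigenvalues, so that $\lambda_1<0$. Let $x^{(i)}$ be the component of $x$ in the $i$-th eigenspace, and put $c=2(1-\alpha)$. We have $Dg_\delta(0)=Id-\delta H$, and Taylor's formula gives
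\begin{equation}\label{test}
f(g_\delta(x))-f(x)+\alpha\delta\|\grad f(x)\|^2=\frac\delta2\sum_i(\delta\lambda_i-c)\lambda_i^2\|x^{(i)}\|^2+o(\|x\|^2).
\end{equation}
Thus $j(x)\leq J$ near $0$, where $J$ is the least index with $\delta_J\lambda_d<c$. By excluding countably many $\delta_0$, we assume that
\begin{equation}\label{nonres}
\delta_j\lambda_i\neq c,\qquad \delta_j(\lambda_i+\lambda_{i'})\neq2\qquad\text{for all }i,i',j.
\end{equation}
In particular $\delta_j\lambda_i\neq1$. For a vector $\nu$ of non-negative integers put
$$P_\nu(\lambda)=\prod_j(1-\delta_j\lambda)^{\nu_j},\qquad|\nu|=\sum_j\nu_j.$$
For a sequence of indices, $\nu_j(n)$ denotes the number of $k<n$ with $j_k=j$.

\subsection{Main results and proofs}

We begin with two preparatory lemmas, in which $f$ is $C^2$ and the saddle point, $\alpha$ and $\beta$ are fixed. The first says that Armijo's rule produces few sequences of learning rates.

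\begin{lemma}\label{count}
For all but countably many $\delta_0$ the following holds. For every $\epsilon>0$ there are a ball $U$ around $0$ and a constant $C$ such that, for all $n$, the orbits contained in $U$ produce at most $Ce^{\epsilon n}$ words $j_0\ldots j_{n-1}$.
\end{lemma}

\begin{proof}
{\bf Step 1: a determinant.} Given $J$, we claim that there is an integer $G$ with the following property. If $\nu^1\leq\cdots\leq\nu^d$ coordinatewise in $\mathbb{Z}_{\geq0}^{J+1}$ and $|\nu^{a}|-|\nu^{a-1}|\geq G$ for $a\geq2$, then $\det[P_{\nu^a}(\lambda_i)^2]_{a,i}$ is a non-zero polynomial in $\delta_0$.

Evaluate it at a fixed $\delta_0<1/\max_i|\lambda_i|$. There is $\vartheta<1$ with $(1-\delta_j\lambda_{i+1})^2\leq\vartheta(1-\delta_j\lambda_i)^2$ for all $i<d$ and $j\leq J$. With $\nu^0=0$, the term of a permutation $\sigma$ has absolute value
$$\prod_{a=1}^d\ \prod_{a'\geq a}P_{\nu^a-\nu^{a-1}}(\lambda_{\sigma(a')})^2.$$
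The order-reversing permutation maximises every inner product. Any other permutation loses a factor $\vartheta^G$ or more in an inner product with $a\geq2$. So the claim holds once $d!\,\vartheta^G<1$. We exclude the roots of all these polynomials, for all $J$.

{\bf Step 2: admissible words.} Consider the linear forms
$$F_{j,\nu}(p)=\sum_i(\delta_j\lambda_i-c)P_\nu(\lambda_i)^2p_i\qquad(p\in\R^d,\ j\leq J).$$
Call a word $j_0\ldots j_{N-1}$ in $\{0,\ldots,J\}$ admissible for $p\neq0$ if, for every $k<N$, we have $F_{j_k,\nu(k)}(p)\leq0$ and $F_{j,\nu(k)}(p)\geq0$ for $j<j_k$.

There are at most $(J+1)N^{J+1}$ forms with $|\nu|<N$. Since $M$ linear forms on $\R^d$ have $O(M^d)$ sign patterns in $\{-,0,+\}^M$, our forms have polynomially many patterns in $N$. The pattern of $p$ and the letters before $j_k$ determine $j_k$, unless some $F_{j,\nu(k)}(p)$ vanishes.

Along one word and for fixed $j$, this vanishing occurs for fewer than $dG$ values of $k$. Otherwise $d$ of these values are mutually at least $G$ apart, and Step 1 and (\ref{nonres}) give $p=0$. Each pattern therefore allows at most $(J+1)^{(J+1)dG}$ words. So the number $A_N$ of words of length $N$ which are admissible for some $p\neq0$ grows at most polynomially.

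{\bf Step 3: true orbits.} For fixed $N$, the first $N$ indices of any $x\neq0$ close enough to $0$ form an admissible word. Indeed, suppose that points $x\to0$ share one word and that $x/\|x\|\to\xi$. Apply (\ref{test}) along their orbits and divide by $\|x\|^2$. In the limit, the word is admissible for $p_i=\lambda_i^2\|\xi^{(i)}\|^2$.

The point $0$ contributes one more word. Now choose $N$ with $A_N+1\leq e^{\epsilon N}$, and cut long words into blocks of length $N$.
\end{proof}

\begin{lemma}\label{two}
For all but countably many $\delta_0$, every orbit which converges to $0$ and uses at most two indices infinitely often is regular.
\end{lemma}

\begin{proof}
We may assume that $x_n\neq0$ and that only the indices $j'<j''$ occur. Put
$$U_i=\log|1-\delta_{j'}\lambda_i|,\quad V_i=\log|1-\delta_{j''}\lambda_i|,\quad \chi_i(\pi)=\pi U_i+(1-\pi)V_i.$$
By (\ref{nonres}) the $U_i$ are distinct, and so are the $V_i$.

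For all but countably many $\delta_0$, no three of the points $z_i=(U_i,V_i)$ are collinear. Otherwise, by analyticity, an identity such as $(U_1-U_3)(V_2-V_3)=(U_2-U_3)(V_1-V_3)$ holds on an interval of $\delta_0$. The functions $\log|1-a\delta_0|$ for distinct $a\neq0$ are algebraically independent, by monodromy. Hence the linear form $U_1-U_3$ in these functions would be proportional to $U_2-U_3$ or to $V_1-V_3$, which is false.

{\bf Step 1: heights.} Call $i$ low if $\delta_{j'}\lambda_i<c$, and high otherwise. If $l$ is low and $h$ is high, then $V_h>V_l$ means $\delta_{j''}(\lambda_l+\lambda_h)>2$, and so implies $U_h>U_l$. This has two consequences. First, some increasing homeomorphism of $\R$ has a graph $\mathcal G$ passing strictly below all low points $z_l$ and strictly above all high points $z_h$. Second, $\chi_h-\chi_l$ can change sign on $[0,1]$ only from negative to positive.

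So for each non-empty $S\subset\{1,\ldots,d\}$ there is $\pi_S\in[0,1]$ such that $\max_{i\in S}\chi_i(\pi)$ is attained only at low $i$ for $0\leq\pi<\pi_S$, and only at high $i$ for $\pi_S<\pi\leq1$. The set $S^*$ of maximisers at $\pi_S$ is a single low element if $\pi_S=1$, a single high element if $\pi_S=0$, and otherwise a pair $\{l,h\}$ with $U_h>U_l$ and $V_h<V_l$. Define the height of $S$ as the abscissa of the point where $\mathcal G$ meets the line
$$\pi_SU+(1-\pi_S)V=\max_{i\in S}\chi_i(\pi_S).$$
In the three cases, this point lies directly below $z_l$, directly to the left of $z_h$, or in the open segment between $z_l$ and $z_h$. Consequently, if $S'\supset S^*$, then the height of $S'$ is at least that of $S$. Equality forces the two lines to coincide, and then $S'^*=S^*$.

{\bf Step 2: limit orbits.} Let $p_n$ be the probability vector proportional to $(\lambda_i^2\|x_n^{(i)}\|^2)_i$. A limit orbit is a pointwise limit of $(p_{n+k},j_{n+k})_{k\in\mathbb{Z}}$ along a sequence $n\to\infty$. In a limit orbit, index $j$ multiplies the $i$-th weight by $(1-\delta_j\lambda_i)^2$, up to normalisation. So the support $S$ is constant. By (\ref{test}), the index is $j'$ when the high weights are small enough, and $j''$ when the low weights are.

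For large $k$, if the frequency of $j'$ in $[0,k)$ exceeds $\pi_S+\epsilon$, then the high weights dominate and the frequency decreases. The symmetric statement holds below $\pi_S-\epsilon$. Hence the frequency tends to $\pi_S$, and the weights outside $S^*$ tend to $0$.

The limit orbit therefore approaches the following compact set $E(S^*)$. If $S^*$ is a singleton, it is the corresponding vertex of the simplex. If $S^*=\{l,h\}$, it consists of the vectors supported on $S^*$ whose two weights have ratio in $[1/M,M]$. Here $M$ is a large constant, chosen so that the rule drives the ratio into this interval and keeps it there.

{\bf Step 3: conclusion.} Among the supports of limit orbits choose $S$ of maximal height, and put $E=E(S^*)$. The sequence $p_n$ spends arbitrarily long intervals arbitrarily close to $E$. Suppose that its distance to $E$ does not tend to $0$. Using exit times we obtain, for a small $\epsilon$, a limit orbit which is within $\epsilon$ of $E$ at all negative times and is outside $E$ at time $0$.

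Its support $S'$ contains $S^*$, so $S'^*=S^*$ by maximality. Its backward frequency of $j'$ is $\pi_S$, because either the index is forced or the ratio of the weights of $l$ and $h$ is bounded above and below. Relative to the weights in $S^*$, a weight in $S'\setminus S^*$ would then tend to infinity in backward time. Hence $S'=S^*$. But then the limit orbit is in $E$ at time $0$, a contradiction.

So $p_n$ approaches $E$. If $S^*$ is a singleton, $j_n$ is eventually constant. Otherwise the logarithm of the ratio of the two weights is bounded, and its increments are $2(U_h-U_l)+o(1)$ or $2(V_h-V_l)+o(1)$ according to the index. The frequency of $j'$ then tends to $\pi_S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
There are countably many saddle points. Choose $\delta_0$ so that (\ref{nonres}) and Lemmas \ref{count} and \ref{two} hold at all of them, and so that Lemma \ref{lusin} holds for every $\delta_j$. There are only countably many finite words, so the initial points whose orbit meets a given null set form a null set. It is therefore enough to work near one saddle point.

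Put $a=\log(1-\delta_J\lambda_1)>0$, and take $U$ from Lemma \ref{count} with $\epsilon=a/4$. Let $Z$ be a Borel set of points whose orbits stay in $U$. Then $Z$ is null provided that there are a direction $e$ and a constant $C$ such that:

$(*)$ two points of $Z$ on a line parallel to $e$, with the same first $n$ indices, are at distance at most $Ce^{-an/2}$.

\noindent Indeed, on each such line $Z$ is covered by $O(e^{an/4})$ sets of diameter $O(e^{-an/2})$, and Fubini's theorem applies. Below, $v_n$ is the difference of two orbits, for as long as their indices agree.

{\bf Case 1: $f$ is $C^2$ and $\delta_0(\lambda_1+\lambda_d)<2$.} Then $|1-\delta_j\lambda_i|<1-\delta_j\lambda_1$ for $i\geq2$ and $j\leq J$. Shrink $U$ so that each $g_{\delta_j}-(Id-\delta_jH)$ has a small Lipschitz constant on it. The inequality $\|v_n-v_n^{(1)}\|\leq\|v_n^{(1)}\|$ is then preserved, and it implies $\|v_{n+1}^{(1)}\|\geq e^{a/2}\|v_n^{(1)}\|$. So $(*)$ holds for the set of all points whose orbits stay in $U$, with $e$ in the first eigenspace.

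{\bf Case 2: $f$ is $C^3$ and the orbit is regular.} If $x_n\to0$, then for large $n$
$$C^{-1}\|x_n\|^2\leq f(x_n)-f(x_{n+1})\leq f(x_n)-f(0)\leq C\|x_n\|^2.$$
Hence $\|x_n\|\leq e^{-\kappa n}$ for large $n$, with $\kappa>0$ independent of the orbit. Put $C_1=\max_{i,\,j\leq J}\big|\log|1-\delta_j\lambda_i|\big|$, and fix $\omega>0$ with $2C_1\omega<\min\{\kappa,a\}$.

For a rational probability vector $\pi\in\R^{J+1}$ and an integer $N$, let $Z(\pi,N)$ be the set of points whose orbits stay in $U$ and satisfy
$$\|x_n\|\leq e^{-\kappa(n+N)},\qquad\|\nu(n)-n\pi\|_1\leq\omega(n+N)\qquad(n\geq0).$$
If a regular orbit converges to $0$, then $x_N\in Z(\pi,N)$ for some $\pi$ and all large $N$. We check $(*)$ for these sets when $N$ is large.

We have $v_{n+1}=(Id-\delta_{j_n}H+E_n)v_n$ with $\|E_n\|\leq Ce^{-\kappa(n+N)}$. Put
$$\chi_i=\sum_j\pi_j\log|1-\delta_j\lambda_i|,\qquad \xi_n^{(i)}=\frac{e^{n\chi_i}}{P_{\nu(n)}(\lambda_i)}\,v_n^{(i)}.$$
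The absolute value of this fraction lies between $e^{-C_1\omega(n+N)}$ and $e^{C_1\omega(n+N)}$. Thus $\xi_{n+1}=(\operatorname{diag}(e^{\chi_i})+E_n')\xi_n$, where $\|E_n'\|\leq Ce^{(2C_1\omega-\kappa)(n+N)}$.

Let $\chi=\max_i\chi_i\geq\chi_1\geq a$, and take $e$ in an eigenspace attaining this maximum. If $v_0$ is parallel to $e$ and $N$ is large, then
$$\|e^{-n\chi}\xi_n-v_0\|\leq\Big(\prod_{k<n}(1+\|E_k'\|)-1\Big)\|v_0\|\leq\tfrac12\|v_0\|.$$
So $\|v_n\|\geq\frac12e^{an-C_1\omega(n+N)}\|v_0\|$, which gives $(*)$.

Case 2 shows that, outside a null set of initial points, an orbit which converges to a saddle point is not regular. By Lemma \ref{two} it uses at least three indices infinitely often. This is impossible under the second inequality in (\ref{cond}), which gives $J\leq1$. The first inequality was treated in Case 1. The convergence result recalled in the previous subsection completes the proof.
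\end{proof}

\subsection{A Morse function whose saddle points are not avoided}

We now prove Theorem \ref{B}. In the example, a slowly decaying coordinate $t$ serves as a clock. Three coordinates take turns in deciding the learning rate. As a result, a stable coordinate $z$ is strongly expanded during some periods and strongly contracted during others. Two tiny rotations move the unstable coordinate $y$ into $z$, where it is then contracted. The second angle depends on the hyperparameters and on the past learning rates, and sixteen further coordinates record this information.

Fix $\alpha_*\in(1/2,1)$ and put $c_*=2(1-\alpha_*)\in(0,1)$. We first construct a germ which works for all $(\alpha,\beta,\delta_0)$ in a neighbourhood $\mathcal V$ of $(\alpha_*,1/b,1)$. The constants are chosen in this order:

- $b$ is large in terms of $\alpha_*$, locally uniformly in $\alpha_*$;

- $h>0$ is small in terms of $b$ and $\ell$, and $\gamma=h^4$;

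- $\mathcal V$ is small in terms of all of these.

\noindent An iteration with index $j$ is called a step $j$. The {\bf duration} of a stretch of iterations is the sum of its learning rates.

\medskip
{\bf Step 1: three competing coordinates.} Put
$$L_1=20-\tfrac13,\qquad L_2=4-\tfrac13,\qquad L_3=\tfrac{17}2,\qquad\lambda_i=b^i(1+b^{-L_i/2}).$$
Consider the following model with state $q\in[0,\infty)^3$. The index is the least $j$ with
\begin{equation}\label{model}
\sum_{i=1}^3(\delta_j\lambda_i-c_*+\epsilon)q_i\leq c_*+\epsilon'.
\end{equation}
Here $\epsilon,\epsilon'$ are arbitrary errors of size at most $\min\{c_*,1-c_*\}/10$, which may change at each test. A step $j$ multiplies $q_i$ by $(1-\delta_j\lambda_i)^2/(1-\delta_j\gamma)^2$.

Put $u_i=i+\log_bq_i$. In Step 1, $o(1)$ refers to $b\to\infty$, with $\gamma$ and $\mathcal V$ small in terms of $b$. A step $j$ changes $u_i$ by
$$2(i-j)+o(1)\ \ (j<i),\qquad-L_i+o(1)\ \ (j=i),\qquad-(2+o(1))\frac{b^{i-j}}{\log b}\ \ (j>i).$$
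Since $0<c_*<1$, the coefficient of $q_i$ in (\ref{model}) is comparable to $b^{i-j}$ for $i\geq j$, and is negative and bounded for $i<j$. This gives two rules.

(A) If $j$ is accepted, then $u_i\leq j+\max\{0,\max_{i'<j}(u_{i'}-i')\}+o(1)$ for all $i\geq j$.

(R) If $j$ is rejected, then $u_i\geq j-o(1)$ for some $i\geq j$.

\noindent In particular the index is at most $4$, and the bounds $u_i\leq2i+o(1)$ are preserved. We always assume these bounds.

We say that $i$ {\bf rules} a stretch if each step $j$ in it satisfies
$$j\leq i+1,\qquad u_i\leq j+o(1)\ \text{ if }j\leq i,\qquad u_i\geq j-1-o(1)\ \text{ if }j\geq1.$$
By (A) and (R), this is the case while the other two coordinates are at most $-1/10$.

Suppose that $i$ rules, and that a step $i$ is taken at $u_i=u$. Then $i-1\leq u\leq i$ up to $o(1)$. What follows depends on $i$.

- For $i=1$ come ten steps $0$, and for $i=2$ comes one step $0$. They bring $u_i$ to $u+1/3+o(1)$. After possibly some steps $i+1$, the next step $i$ is taken at $\min\{u+1/3,i\}+o(1)$.

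- For $i=3$ come a step $0$ and then a step $0$ or $1$. They bring $u_3$ to at least $4-o(1)$. After some steps $4$, the next step $3$ is taken at $3+o(1)$.

Hence the fourth step $i$ (the second, if $i=3$) and all later ones are taken at $u_i=i+o(1)$. From then on the indices repeat the {\bf round} in the table below, where $j^*$ is a run of steps $j$. Up to a factor $1+o(1)$, this run has length $\Lambda=(b\log b)/6$ for $i=1,2$, and $9\Lambda/2$ for $i=3$. The numerical entries are also correct up to a factor $1+o(1)$. The last two columns give the change over a round divided by its duration.
$$\begin{array}{c|c|c|c|c}
i&\text{round}&\text{duration}&\text{falling coordinate }u_{i^-}&\text{rising coordinate }u_{i^+}\\\hline
1&0^{10}\,2^*\,1&10&u_2:\ -11\Lambda/30&u_3:\ \Lambda/5\\
3&0\,1\,4^*\,3&1&u_1:\ -53/3&u_2:\ 6\\
2&0\,3^*\,2&1&u_3:\ -17\Lambda/2&u_1:\ 2
\end{array}$$
The table defines $i^-$ and $i^+$. Within a round, the falling coordinate never rises by more than $50$. We also note:

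(O) A stretch ruled by $i\in\{2,3\}$ contains at most one step $i-1$.

\noindent Indeed, such a step leaves $u_i\geq i-o(1)$, so only steps $i+1$ can precede the next step $i$. After a step $i$ there is no step $i-1$, by the description above.

\begin{lemma}\label{take}
For large $b$ there is $B=B(b)$ with the following property. Suppose that $i$ performs rounds, with the other coordinates at most $-1$, until a step makes $u_{i^+}>-1$. Suppose that $u_{i^-}\leq-8B$ at that time. Then within $B$ steps a round of $i^+$ begins with $u_i\leq-100$.
\end{lemma}

\begin{proof}
The coordinate $u_{i^-}$ stays at most $-1$ for $B$ steps, so we may ignore it.

{\bf Case 1: $i\in\{2,3\}$.} Write $e=i^+=i-1$, and let $u$ be the initial value of $u_e$. Call drift the total decrease of $u_e$ caused by steps $j>e$. Consider the initial stretch on which the drift is at most $1/20$. We claim that it contains at most six steps $e$.

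Up to a seventh step $e$, the number of steps $j<e$ is bounded by an absolute constant. This is because each raises $u_e$ by at least $2-o(1)$, while $u_e$ is bounded above. So after $n$ steps $e$ we have $u_e\equiv u+n/3\pmod2$, with error at most $1/20+o(1)$. Choose $0\leq n\leq5$ such that both $u+n/3$ and $u+(n+1)/3$ lie in $[e+1/6,e+5/6]+2\mathbb{Z}$.

Suppose that the $(n+2)$-th step $e$ belongs to the stretch. Consider the steps after the $n$-th step $e$, up to and including the $(n+2)$-th. Before each of them $u_e\leq e+1/20+o(1)$, since the next step $j\leq e$ needs $u_e\leq e+o(1)$. The congruence improves this to $u_e\leq e-1.1$.

It follows that $i$ rules these steps. This is immediate for $e=1$. For $e=2$, the coordinate $u_2\leq0.9$ does not affect the bound in (A), and cannot account for the rejection of an index $j\geq1$. Moreover $u_2<-1$ before any step $1$, since $u_2\leq0.9$ after it. But these steps include two steps $e$, which contradicts (O). The claim is proved.

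Each step $j>e$ adds to the drift an amount bounded below in terms of $b$. So the drift exceeds $1/20$ after a number of steps bounded in terms of $b$. Such a step lowers $u_i$ at least $b/2$ times as much as it lowers $u_e$. At that time, therefore, $u_i\leq O(1)-b/40$ and $u_e=O(1)$, with absolute constants. Now $e$ rules. Its rounds begin after $O(1)$ further steps $j\leq e$, and only these steps raise $u_i$. This settles Case 1 for large $b$.

{\bf Case 2: $i=1$, so $i^+=3$.} Steps $3$ and $4$ need $u_3\geq2-o(1)$, so $u_3\geq-7$ from now on. We first show that a step $1$ occurs within a time bounded in terms of $b$.

As long as $u_1\leq3/2$, a step $j\leq3$ needs $u_3\leq j+1/2+o(1)$, and a step $4$ needs $u_3\geq3-o(1)$. The steps thus form blocks, each consisting of at most five steps $j\leq2$, then $O(b\log b)$ steps $4$, then one step $3$. The steps $j\geq2$ of a block lower $u_1$ by $o(1)$, and by at least $1/(b^2\log b)$. Each block after the first starts with $u_3<-1$, so $1$ rules its first step.

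Suppose that no step $1$ intervenes. Any remaining steps $0$ of the interrupted round take place within eleven blocks, and leave $1-o(1)\leq u_1\leq4/3+o(1)$. After this $u_1$ decreases slowly, so the bound $u_1\leq3/2$ holds throughout. A block which starts with $1/4\leq u_1\leq3/4$ must start with a step $1$. This proves the assertion.

After that step $u_1<-18$, and $3$ rules. Its rounds begin after at most four steps $0$, when $u_1<-10$. Six rounds later $u_1\leq-100$.
\end{proof}

{\bf Step 2: recording the learning rates.} From now on $b$ is fixed. Constants $C$ and $O(\cdot)$ depend on $b$ and $\ell$ only, while $C_h$ and $O_h(\cdot)$ may also depend on $h$. Let $\mathcal P$ be the set of all polynomials $\prod_{j=0}^3(1-\delta_j\lambda)^{\nu_j}$, with arbitrary integers $\nu_j\geq0$ and arbitrary hyperparameters in $\mathcal V$. Put $\Gamma(P)=P(-\gamma)/P(b^4)$.

\begin{lemma}\label{decode}
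There are $\kappa_1,\ldots,\kappa_8\in(h,2h)$ such that the following holds for small $\mathcal V$. If $P,P'\in\mathcal P$ and $\epsilon=\max_a|\log P(\kappa_a)-\log P'(\kappa_a)|<1/C_h$, then $|\Gamma(P')/\Gamma(P)-1|\leq C_h\epsilon$.
\end{lemma}

\begin{proof}
Put $\phi(\delta,\lambda)=\log(1-\delta\lambda)$. The eight functions $\phi(b^{-j},\cdot)$ and $\partial_\delta\phi(b^{-j},\cdot)$, $0\leq j\leq3$, are linearly independent on $(h,2h)$. Indeed, their derivatives in $\lambda$ have respectively a simple and a double pole at $b^j$, and no other pole. Choose the $\kappa_a$ so that the matrix of their values is invertible. Write
$$\log P-\log P'=\sum_j(\nu_j-\nu_j')\phi(\delta_j,\cdot)+\sum_j\nu_j'(\delta_j-\delta_j')\frac{\phi(\delta_j,\cdot)-\phi(\delta_j',\cdot)}{\delta_j-\delta_j'},$$
where the quotient is a derivative if $\delta_j=\delta_j'$. For small $\mathcal V$, the corresponding matrices of values have uniformly bounded inverses. So $|\nu_j-\nu_j'|$ and $\nu_j'|\delta_j-\delta_j'|$ are $O_h(\epsilon)$, and in particular $\nu=\nu'$. The conclusion follows since $1-\delta_jb^4\leq-b/2$ for $j\leq3$.
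\end{proof}

Put
$$\Delta_k=(1+h^2)^k,\qquad\rho_k=e^{-h^2\Delta_k},\qquad A_k=\rho_k^{2\ell+1},\qquad\sigma_k=e^{-\Delta_k/2}.$$
Note that $\rho_{k+1}/\rho_k=e^{-\gamma\Delta_k}$. For large $k$, call $P\in\mathcal P$ a {\bf witness} for a point $(W,W')\in[e^{-5h\Delta_k},1]^{16}$ if
$$|\Gamma(P)|\leq e^{-\Delta_k},\qquad|\log(W_a/W_a')-\log P(\kappa_a)|\leq e^{-h\Delta_k}\quad(1\leq a\leq8).$$

Take a smooth partition of unity on $\R^{16}$ by the integer translates of one bump function, and scale it down by the factor $e^{-6h\Delta_k}$. If the support of a bump contains a point with a witness, choose such a point and witness $P$, and give the bump the coefficient $-\Gamma(P)/\sigma_k$. Give the other bumps the coefficient $0$. Let $S_k:\R^{16}\to\R$ be the resulting sum. Its derivatives of order at most $\ell$ are $O(e^{(6\ell h-1/2)\Delta_k})$.

If two points of $[e^{-5h\Delta_k},1]^{16}$ lie in the support of one bump, the logarithms of their coordinates differ by $O(e^{-h\Delta_k})$. So, by Lemma \ref{decode}, whenever $P$ is a witness for $(W,W')$ we have
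\begin{equation}\label{S}
S_k(W,W')=-\frac{\Gamma(P)}{\sigma_k}\big(1+O_h(e^{-h\Delta_k})\big).
\end{equation}

{\bf Step 3: the function.} Let $\psi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $\psi_k(t)=\psi((t-\rho_k)/\rho_k^2)$. This function is locally constant outside the {\bf gap} $[\rho_k-\rho_k^2,\rho_k+\rho_k^2]$. For large $k$ the gaps are disjoint.

Use coordinates $(t,x,w,w',y,z)\in\R\times\R^3\times\R^8\times\R^8\times\R\times\R$. In the following sums, $k$ runs over all sufficiently large multiples of $4$:
\begin{gather*}
X_2=x_2-\sum A_k\psi_{k-1}(t),\quad X_1=x_1-\sum A_k\psi_k(t),\quad X_3=x_3-\sum A_k\psi_{k+1}(t),\\
W_a=w_a-\sum A_k\psi_k(t),\qquad W_a'=w_a'-\sum A_k\psi_{k+1}(t),\\
s=\sum\Big[(\psi_k-\psi_{k-2})(t)\,\sigma_k+(\psi_{k+2}-\psi_{k+1})(t)\,S_k(W,W')\Big].
\end{gather*}
Define
$$2f=\gamma t^2+\sum_{i=1}^3\lambda_iX_i^2+\sum_{a=1}^8\kappa_a(W_a^2+W_a'^2)+\frac{-\gamma(y+sz)^2+b^4(z-sy)^2}{1+s^2}.$$

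For small $h$, both $A_k\rho_{k+1}^{-2\ell}$ and $e^{(6\ell h-1/2)\Delta_k}\rho_{k+2}^{-2\ell}$ tend to $0$. So the sums over $k$ are smooth for $t>0$ and vanish for $t\leq0$, and their derivatives of order at most $\ell$ tend uniformly to $0$ as $t\to0$. Therefore $f$ is $C^\ell$, and it equals a non-degenerate quadratic form on $\{t\leq0\}$. The origin is a saddle point, with the single negative eigenvalue $-\gamma$.

In the variables $Y=(y,z)$, the Hessian of $f$ has eigenvalue $-\gamma$ on the line spanned by $(1,s)$, and eigenvalue $b^4$ on its orthogonal complement. We denote the two orthogonal projections by $\Pi_s$ and $\Pi_s^\perp$.

For $t>0$ outside the gaps we have $\partial_tf=\gamma t$. Put $q_i=(\lambda_iX_i/(\gamma t))^2$. With $g=\nabla f$ and $H=\nabla^2f(0)$, Taylor's formula turns Armijo's test into $\delta\langle Hg,g\rangle\leq(c+\epsilon)\|g\|^2$, where $\epsilon\to0$ at the origin. This has the form (\ref{model}), provided that the $u_i$ are bounded above and that $t$ and $\|(W,W',Y)\|/t$ are small enough. These conditions are verified along the orbit in Step 4.

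\medskip
{\bf Step 4: the orbits.} Fix hyperparameters in $\mathcal V$ and a very large multiple $k_0$ of $4$. Choose $t_0$ in the interval $((1-\gamma)\rho_{k_0-2},\rho_{k_0-2})$ so that no number $t_0\prod_{j=0}^4(1-\gamma\delta_j)^{\nu_j}$ lies in a gap.

Such $t_0$ form a set of positive measure. Indeed, only $O_h(\Delta_k^5)$ vectors $\nu$ are relevant to the $k$-th gap, and each excludes a set of $dt/t$-measure at most $3\rho_k$. The sum over $k\geq k_0-2$ tends to $0$ as $k_0\to\infty$, while the interval has measure at least $\gamma$.

As long as the indices are at most $4$, the orbit never meets a gap, and each step multiplies $t$ by $1-\gamma\delta_j$. Let {\bf window} $k$ consist of the steps taken from points with $\rho_{k+1}<t<\rho_k$. Let $k\geq k_0$ be a multiple of $4$, and write $\Delta=\Delta_k$. Each of the four windows below has duration $(1+O(h^2))\Delta$. On entering a window, the listed variables increase by $A_k$.
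$$\begin{array}{c|c|c|c|c}
\text{window}&k-2&k-1&k&k+1\\\hline
\text{variables which jump}&\text{none}&X_2&X_1,\ W&X_3,\ W'\\
\text{value of }s&\sigma_k&\sigma_k&0&S_k(W,W')
\end{array}$$

These windows contain at most $10b^4\Delta$ steps in total. Each step multiplies $Y$ by a matrix of norm at most $2b^4$. With $K=10b^4\log(2b^4)$, every partial product therefore has norm at most $e^{K\Delta}$. We take $\mathcal V$ so small that
\begin{equation}\label{kill}
|1-\delta_4b^4|\leq e^{-4K-2}.
\end{equation}

We prove by induction that the following holds at the start of window $k-2$.

(I1) Coordinate $3$ is performing rounds, $u_1\leq-\Delta$ and $u_2\leq-10\Delta$.

(I2) $\|(W,W')\|\leq\rho_{k-2}^2$.

(I3) $\|Y\|\leq e^{-(K+1)\Delta}$.

\noindent For $k=k_0$ we impose these conditions, with $|u_3-(3-L_3)|<1/b$ so that a round is beginning. For each allowed $t_0$ they define a set with non-empty interior. So we obtain a set of initial points of positive measure.

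Assume (I1)--(I3) for $k$. Through the four windows $\|Y\|\leq e^{-\Delta}$. Apart from the jumps, a step $j$ then multiplies $W_a$ and $W_a'$ by $1-\delta_j\kappa_a$, with an additive error $O(e^{-2\Delta})$. Hence $\|(W,W',Y)\|=O(\rho_{k-2}^2)$, which is negligible compared with $t\geq\rho_{k+2}$. By induction on the steps, the model of Step 1 applies between the jumps.

{\it The indices.} In window $k-2$, coordinate $3$ performs rounds throughout. At its end $u_1\leq-17\Delta$ and $u_2\leq-3\Delta$, by the table of rounds.

At the start of each of the next three windows, the variable $X_i$ which jumps is that of the rising coordinate. By the bounds just given and those below, $u_i\leq-3\Delta$ before the jump, so the old value of $X_i$ is negligible compared with $A_k$. After the jump $-Ch^2\Delta\leq u_i<-1$. By the table and Lemma \ref{take}, this coordinate starts its own rounds after a {\bf delay} of $O(h^2\Delta)$ steps, and continues them to the end of the window. The table now gives successively:

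- in window $k-1$, $u_1\leq-14\Delta$ throughout, and $u_3\leq-8\Lambda\Delta$ at the end;

- in window $k$, $u_3\leq-7\Lambda\Delta$ throughout, and $u_2\leq-\Lambda\Delta/3$ at the end;

- in window $k+1$, $u_2\leq-11\Delta$ throughout, and $u_1\leq-17\Delta$ at the end.

\noindent This proves (I1) for $k+4$. It also shows that window $k$ has no step $4$, while each of the windows $k-2$ and $k+1$ has at least $\Delta/2$ of them.

{\it The record.} Let $P(\lambda)$ be the product of the factors $1-\delta_j\lambda$ over window $k$. Then $P\in\mathcal P$. Also $|\Gamma(P)|\leq(4/b)^{\Delta/2}\leq e^{-\Delta}$, because this window has at least $\Delta/2$ steps. At any time in window $k+1$, let $Q$ be the corresponding product over the steps already taken in that window.

Before their jumps, $W$ and $W'$ have decayed for at least two windows, so they are $O(e^{-1.9h\Delta})$. Since $A_k=e^{-O(h^2\Delta)}$, throughout window $k+1$ we have
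$$W_a=A_kP(\kappa_a)Q(\kappa_a)\big(1+O(e^{-1.5h\Delta})\big),\qquad W_a'=A_kQ(\kappa_a)\big(1+O(e^{-1.5h\Delta})\big).$$
These numbers lie in $[e^{-5h\Delta},2A_k]$. This proves (I2) for $k+4$, and shows that $P$ is a witness for $(W,W')$. By (\ref{S}), throughout window $k+1$,
\begin{equation}\label{slope}
|s-s_*|\leq C_h|s_*|e^{-h\Delta},\qquad\text{where }s_*=-\Gamma(P)/\sigma_k,\quad0<|s_*|\leq1.
\end{equation}

{\it The cancellation.} Over the windows $k-2$ and $k-1$ together, over window $k$, and over window $k+1$, the vector $Y$ is multiplied respectively by
$$M_1=\mu_1\Pi_{\sigma_k}+\zeta_1\Pi_{\sigma_k}^\perp,\qquad D=\operatorname{diag}(\mu,\zeta),\qquad M_2=\mu_2\Pi_{s_*}+\zeta_2\Pi_{s_*}^\perp+E.$$
Here $\mu_1,\mu,\mu_2$ are the products of the factors $1+\gamma\delta_j$, and $\zeta_1,\zeta,\zeta_2$ are those of the factors $1-\delta_jb^4$. The matrix $E$ accounts for the difference between $s$ and $s_*$. We have $1\leq\mu_1,\mu,\mu_2\leq e^{3\gamma\Delta}$. By (\ref{kill}) we have $|\zeta_1|,|\zeta_2|\leq e^{-(K+1)\Delta}$.

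By (\ref{kill}) again, a complete round of $3$ contracts the eigendirection of $b^4$. The delay has $O(h^2\Delta)$ steps. So, with $s_*$ in place of $s$, every product of consecutive matrices in window $k+1$ has norm at most $G=e^{Ch^2\Delta}$. Perturbing each of $n$ such factors by at most $\epsilon$ changes their product by at most $G((1+G\epsilon)^n-1)$. With $n=O(\Delta)$ and (\ref{slope}), this gives, for large $k_0$,
$$\|E\|\leq|s_*|e^{-h\Delta+Ch^2\Delta}.$$

Since $\Gamma(P)=\mu/\zeta$, the matrix $D$ maps $(1,\sigma_k)$ to $\mu\,(1,-1/s_*)$, which is orthogonal to $(1,s_*)$. Thus
$$\Pi_{s_*}D\,\Pi_{\sigma_k}=0,\qquad\|D\,\Pi_{\sigma_k}\|\leq2\mu/|s_*|.$$
For small $h$ we conclude that
$$\|M_2DM_1\|\leq\mu_1\Big(|\zeta_2|e^{K\Delta}+\frac{2\mu\|E\|}{|s_*|}\Big)+|\zeta_1|\,\|M_2\|\,e^{K\Delta}\leq e^{-h\Delta/2}.$$
Since $\Delta_{k+4}-\Delta=O(h^2\Delta)$, this proves (I3) for $k+4$ and completes the induction.

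All coordinates of the orbit are $O(t_n)$, and $t_n\to0$. So the orbit converges to the saddle point. Since $k_0$ can be arbitrarily large, the orbits and all their trial points can be confined to any given neighbourhood of the origin.

\medskip
{\bf Step 5: end of the proof of Theorem \ref{B}.} For $m>22$, add $h\xi^2/2$ for each further coordinate $\xi$, and start with $|\xi|\leq\rho_{k_0-2}^2$. These coordinates remain negligible compared with $t$. Multiplying $f$ by a positive constant is equivalent to multiplying $\delta_0$ by it, so the normalisation $\delta_0=1$ is no restriction. The lower bound on $b$ is locally uniform in $\alpha_*$ and independent of $\ell$. This provides the function $\beta_0$.

By Lindel\"of's lemma, countably many of the neighbourhoods $\mathcal V$ cover the region of hyperparameters in the theorem. Let $f_n$ be the corresponding germs and $Q_n$ their quadratic parts. Choose distinct points $p_n\to\infty$ in $\R^m$, and a smooth function with compact sublevels which equals $Q_n(x-p_n)$ plus a constant near each $p_n$. A small perturbation away from these points makes it Morse.

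Finally, add $(f_n-Q_n)(x-p_n)$, multiplied by a standard cutoff function on a small ball around $p_n$. Since $f_n-Q_n$ has zero $2$-jet at $0$, the $C^2$ norm of this term tends to $0$ with the radius of the ball. For small radii it creates no new critical point. The resulting function has all the required properties. \qed

\subsection{Conclusions and open questions}

For a $C^3$ Morse function and random $\delta_0$ and $x_0$, Backtracking GD can converge to a saddle point only if at least three learning rates recur and their frequencies keep oscillating. This can happen with positive probability on an open set of hyperparameters. So the theorem of \cite{T2} extends to Armijo's rule under (\ref{cond}), and for regular runs in general, but not without any condition. Our example needs $\alpha>1/2$, small $\beta$ and finite smoothness, and we leave the following questions open.

{\bf Question 1.} Can alternative (iii) have positive probability when $\alpha\leq1/2$ and $\delta_0$ is random? Step 1 relies on the fact that for $\alpha>1/2$ the test rejects the exact minimising step along an eigendirection.

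{\bf Question 2.} Can alternative (iii) be removed for all $C^\infty$, or all real analytic, Morse functions? In our construction the spectrum of the Hessian depends on $\ell$.

{\bf Question 3.} Our orbits use five learning rates, and two are not enough. What is the smallest possible number?

\end{document}
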